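# WEAK AND STRONG VECTOR SADDLE POINTS WITHOUT PROPER QUASICONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study saddle points of a function that is $C$-quasiconvex in its first variable and $C$-quasiconcave in its second, where $C$ is a closed convex cone with nonempty interior. First, under a coercivity condition, we prove that a weak saddle point exists if the function is separately $C$-semicontinuous along segments and, in each variable, at the points where that variable can be strictly improved. Second, we consider separately $C$-semicontinuous functions on compact convex sets. If one player always has an ideal reply, there is a weak saddle point at which this player is ideally optimal. If both players always have ideal replies, there is a strong saddle point. None of these results requires proper quasiconvexity or joint continuity.

## 1. INTRODUCTION

Throughout, $U$ and $V$ are nonempty convex subsets of real Hausdorff topological vector spaces $X$ and $Y$, and $Z$ is a real topological vector space with a closed convex cone $C\neq Z$ such that $\operatorname{int}C\neq\emptyset$. We write $a\le b$ if $b-a\in C$, and $a<b$ if $b-a\in\operatorname{int}C$.

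Given $f:U\times V\to Z$, we look for $(u_0,v_0)\in U\times V$ such that, for all $(u,v)\in U\times V$,

$$(VSP)\qquad f(u,v_0)\not<f(u_0,v_0)\quad\text{and}\quad f(u_0,v_0)\not<f(u_0,v).$$

We also consider two stronger requirements:

$$(VSP)_1\qquad f(u_0,v_0)\le f(u,v_0)\quad\text{and}\quad f(u_0,v_0)\not<f(u_0,v),$$

$$(VSP)_2\qquad f(u_0,v)\le f(u_0,v_0)\le f(u,v_0).$$

The solutions of $(VSP)$ are the weak saddle points, and those of $(VSP)_2$ are the strong saddle points. For $Z=\mathbb R$ and $C=\mathbb R_+$, all three problems reduce to the classical one treated by Sion [2].

Existence theorems for $(VSP)$ that avoid joint continuity usually ask for more than convex level sets. Tanaka [4, 5] uses natural quasiconvexity and linear scalarization. Kimura and Tanaka [6] use a nonlinear scalarization and keep Ferro's proper quasiconvexity [3] in one variable. Chadli and Mahdioui [1, Theorem 3.2] assume proper quasiconvexity in both variables. They replace global semicontinuity by semicontinuity on polytopes and a condition modelled on that of Brézis, Nirenberg and Stampacchia [7], and they close by proposing $(VSP)_1$ and $(VSP)_2$ for further study. Gong [8, 9] obtained strong saddle points for continuous, properly quasiconvex-quasiconcave functions. See [10] for the related notion of ideal equilibrium.

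We remove proper quasiconvexity from both variables, in all three problems. Our first result, Theorem 3.2, solves $(VSP)$ for coercive functions with convex level sets that are separately semicontinuous along segments. Further semicontinuity in a variable is needed only where that variable can be strictly improved. Under these hypotheses it can happen that no positive linear scalarization of $f$ has a saddle point.

Our second group of results, Theorems 4.1 and 4.2, concerns separately semicontinuous functions with convex level sets on compact convex sets. They solve $(VSP)_1$ as soon as the first player always has an ideal reply, and $(VSP)_2$ as soon as both players do. To our knowledge these results are new. In particular, the hypotheses of [1, Theorem 4.3], with coercivity read as in Remark 3.1, yield a strong saddle point.

The comparison with [1, Theorem 3.2] needs one qualification. The proof given there has a gap, and its condition (iii) can fail for continuous functions (Remark 3.1). We therefore use different closedness conditions. For semistrict functions, which include all $C$-convex-concave ones, our hypothesis follows from condition (iii) of [1] (Corollary 3.1). For general functions we neither prove nor refute the statement printed in [1].

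Section 2 collects definitions and auxiliary facts. Section 3 deals with $(VSP)$, and Section 4 with $(VSP)_1$ and $(VSP)_2$.

## 2. PRELIMINARIES

A polytope is the convex hull of a nonempty finite set. We fix $e\in\operatorname{int}C$ and use the following facts freely:

- the set $I=\{z:-e\le z\le e\}$ is a neighborhood of $0$;
- if $a\le b<c$ or $a<b\le c$, then $a<c$;
- if $a<b$, then $a+\varepsilon e<b$ for some $\varepsilon>0$;
- if $a\le b+\varepsilon e$ for all $\varepsilon>0$, then $a\le b$.

**Definition 2.1.** ([3, 11]). A function $g:U\to Z$ is *$C$-quasiconvex* if $\{u:g(u)\le z\}$ is convex for every $z\in Z$. It is *$C$-properly quasiconvex* if each $w\in[u,x]$ satisfies $g(w)\le g(u)$ or $g(w)\le g(x)$. It is *$C$-(properly) quasiconcave* if $-g$ is $C$-(properly) quasiconvex.

We also call $g$ *semistrict* if $g(x)<g(u)$ implies $g(w)<g(u)$ for all $w\in(u,x]$.

**Remark 2.1.** Properly quasiconvex functions are $C$-quasiconvex. A $C$-convex function is $C$-quasiconvex and semistrict. Even the linear map $u\mapsto(u,-u)$ is not $\mathbb R^2_+$-properly quasiconvex.

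Let $B$ be the set of continuous linear functionals $\ell$ on $Z$ with $\ell\ge0$ on $C$ and $\ell(e)=1$, and let $\mathcal E$ be the set of its extreme points. Each $\ell\in B$ is positive on $\operatorname{int}C$. Part (b) of the next lemma is due to Benoist, Borwein and Popovici [12] for Banach spaces. We include a proof for our setting.

**Lemma 2.1.** *(a) If $z\notin C$, then $\ell(z)<0$ for some $\ell\in\mathcal E$. In particular, $\mathcal E\ne\emptyset$.*

*(b) If $g$ is $C$-quasiconvex and $\ell\in\mathcal E$, then $\ell\circ g$ is quasiconvex.*

*Proof.* (a) The set $B$ is convex, weak\* closed and contained in the polar of $I$, so it is weak\* compact. Choose $\varepsilon>0$ with $z+\varepsilon e\notin C$. Separating this point from $\operatorname{int}C$ and normalizing gives $\ell\in B$ with $\ell(z)\le-\varepsilon$. By the Krein–Milman theorem, some extreme point of $B$ is also negative at $z$.

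(b) The function
$$p(a,b)=\inf\{\ell(z):z\ge a,\ z\ge b\}$$
is finite and sublinear on $Z\times Z$. Fix $(a,b)$. By the Hahn–Banach theorem there are linear functionals $\ell_1,\ell_2$ such that $\ell_1(a')+\ell_2(b')\le p(a',b')$ for all $(a',b')$, with equality at $(a,b)$.

For $k\in C$ we have $p(-k,0)\le0$ and $p(0,-k)\le0$, so $\ell_1$ and $\ell_2$ are nonnegative on $C$. Hence $|\ell_j|\le\ell_j(e)$ on $I$, and each $\ell_j$ is a nonnegative multiple of an element of $B$. Since $p(z,z)=\ell(z)$, we also have $\ell_1+\ell_2=\ell$. Extremality gives $\ell_1=\lambda\ell$ and $\ell_2=(1-\lambda)\ell$ with $\lambda\in[0,1]$. Thus $p(a,b)\le\max\{\ell(a),\ell(b)\}$.

If $w\in[u,x]$, then $g(w)$ lies below every common upper bound of $g(u)$ and $g(x)$. Therefore $\ell(g(w))\le p(g(u),g(x))\le\max\{\ell(g(u)),\ell(g(x))\}$. ∎

**Definition 2.2.** ([5]). A function $g:U\to Z$ is *$C$-lower semicontinuous at $u$* if, for every $\varepsilon>0$, we have $g(w)>g(u)-\varepsilon e$ for all $w$ in some neighborhood of $u$ in $U$. It is *$C$-lower semicontinuous on segments* if its restriction to each segment of $U$ is $C$-lower semicontinuous. Upper semicontinuity is defined by passing to $-g$.

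These properties pass to $\ell\circ g$ for every $\ell\in B$. If $g$ is $C$-lower semicontinuous on $U$, then every set $\{u:g(u)\le z\}$ is closed in $U$.

**Lemma 2.2.** *A quasiconvex function $\varphi:U\to\mathbb R$ that is lower semicontinuous on segments is lower semicontinuous on each polytope $P\subset U$.*

*Proof.* Let $u$ lie in the closure of the finite-dimensional convex set $S=\{w\in P:\varphi(w)\le r\}$, and let $a$ be a relative interior point of $S$. Then $[a,u)\subset S$, and semicontinuity on $[a,u]$ gives $u\in S$. ∎

The following condition on $g:U\to Z$ is the one-variable form of the property in [1, Proposition 2.2].

**(P)** If $u,x\in U$, if $u_\alpha\to u$ in $U$, and if $g(w)\not<g(u_\alpha)$ for all $\alpha$ and all $w\in[u,x]$, then $g(x)\not<g(u)$.

Condition (iii) of [1, Theorem 3.2] implies (P) for every $f(\cdot,v)$ and every $-f(u,\cdot)$. To see this, take $v=v_\alpha=v_0$ in that condition, and then $u=u_\alpha=u_0$.

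**Proposition 2.1.** *Let $g:U\to Z$ be semistrict and $C$-lower semicontinuous on segments. Then (P) holds if and only if $g$ is $C$-lower semicontinuous at every $u$ for which some $x\in U$ satisfies $g(x)<g(u)$.*

*Proof.* If $g(x)<g(u)$, if $g$ is $C$-lower semicontinuous at $u$, and if $u_\alpha\to u$, then eventually $g(x)<g(u_\alpha)$. This proves sufficiency.

Conversely, assume (P), and let $g(x)<g(u)$ and $\varepsilon>0$. By the two hypotheses on $g$, we may move $x$ towards $u$ so that $g(x)<g(u)$ still holds and $g(w)>g(u)-\varepsilon e$ on $[u,x]$. Suppose that there is a net $u_\alpha\to u$ with $g(u_\alpha)\not>g(u)-\varepsilon e$. Then $g(w)\not<g(u_\alpha)$ for all $w\in[u,x]$. So (P) gives $g(x)\not<g(u)$, a contradiction. ∎

## 3. EXISTENCE OF WEAK SADDLE POINTS: AN EXTREME FUNCTIONAL APPROACH

We use Sion's theorem in the following form.

**Theorem 3.1.** ([2]). *Let $P$ and $Q$ be polytopes. If $g:P\times Q\to\mathbb R$ is quasiconvex and lower semicontinuous in the first variable, and quasiconcave and upper semicontinuous in the second, then $g$ has a saddle point.*

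The sets on which the first and the second player can strictly improve are

$$D_1=\{(u,v): f(x,v)<f(u,v)\text{ for some }x\in U\},$$
$$D_2=\{(u,v): f(u,v)<f(u,y)\text{ for some }y\in V\}.$$

The solutions of $(VSP)$ are exactly the points of $U\times V$ outside $D_1\cup D_2$. Our main result on this problem is the following.

**Theorem 3.2.** *Let $f:U\times V\to Z$ satisfy the following conditions:*

*(i) every $f(\cdot,v)$ is $C$-quasiconvex and $C$-lower semicontinuous on segments;*

*(ii) every $f(u,\cdot)$ is $C$-quasiconcave and $C$-upper semicontinuous on segments;*

*(iii) at least one of (a) and (b) holds:*

> *(a) $f(\cdot,v)$ is $C$-lower semicontinuous at $u$ whenever $(u,v)\in D_1$, and $f(u,\cdot)$ is $C$-upper semicontinuous at $v$ whenever $(u,v)\in D_2$;*
>
> *(b) if $(u,v)\in U\times V$, if $(u_\alpha,v_\alpha)\to(u_0,v_0)$ in $U\times V$, and if*
> $$f(x,v_\alpha)\not<f(u_\alpha,v_\alpha),\quad f(u_\alpha,v_\alpha)\not<f(u_\alpha,y),\quad f(x,v_\alpha)\not<f(u_\alpha,y)$$
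> *for all $\alpha$, $x\in[u_0,u]$ and $y\in[v_0,v]$, then $f(u,v_0)\not<f(u_0,v_0)$ and $f(u_0,v_0)\not<f(u_0,v)$;*

*(iv) (Coercivity) there are a compact set $K\subset U\times V$ and polytopes $P_0\subset U$, $Q_0\subset V$ such that each $(u,v)\in(U\times V)\setminus K$ satisfies $f(x,v)<f(u,v)$ for some $x\in P_0$, or $f(u,v)<f(u,y)$ for some $y\in Q_0$.*

*Then $(VSP)$ has a solution.*

Under (iii)(a), a limit of finite-dimensional saddle points of $\ell\circ f$ need not be a saddle point of $\ell\circ f$. The next lemma shows that this can go wrong only if $(VSP)$ already has a solution.

**Lemma 3.1.** *Assume (ii), (iii)(a) and (iv), and let $g=\ell\circ f$ with $\ell\in\mathcal E$. Let $u_\alpha\to\bar u$ in $U$ and $c\in[-\infty,+\infty]$ satisfy*
$$\limsup_\alpha g(u_\alpha,y)\le c\quad\text{for all }y\in V.$$
*If no point of $\{\bar u\}\times V$ solves $(VSP)$, then $g(\bar u,y)\le c$ for all $y\in V$.*

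*Proof.* Put $h=g(\bar u,\cdot)$, and suppose that $G=\{v\in V:h(v)>c\}$ is nonempty. If $v\in G$, then $g(\cdot,v)$ is not lower semicontinuous at $\bar u$, so $(\bar u,v)\notin D_1$ by (iii)(a). Since $(\bar u,v)$ is not a solution, we obtain

$$(\bar u,v)\in D_2\setminus D_1\quad\text{for all }v\in G.\tag{1}$$

*Step 1: for each real $r>c$, the set $S_r=\{v:h(v)\ge r\}$ is closed in $V$.* Let $v\in V$ lie in the closure of $S_r$. Choose $y\in S_r$ and put $v_t=(1-t)y+tv$ for $t\in[0,1]$. By Lemma 2.1 the set $S_r$ is convex, so every $v_t$ lies in its closure. By (ii) there is a largest $s\in[0,1]$ with $v_s\in S_r$.

Suppose that $s<1$. Since $v_s\in G$, relation (1) gives $y'\in V$ with $f(\bar u,v_s)<f(\bar u,y')$. By $C$-upper semicontinuity on the segment, $f(\bar u,v_t)<f(\bar u,y')$ for some $t\in(s,1]$. Hence $(\bar u,v_t)\in D_2$, and by (iii)(a) the function $h$ is upper semicontinuous at $v_t$ relative to $V$. As $v_t$ lies in the closure of $S_r$, we get $h(v_t)\ge r$. This contradicts the choice of $s$. So $s=1$ and $v\in S_r$.

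*Step 2: $h$ attains its supremum on $V$.* Let $M$ be the union of $Q_0$ and the projection of $K$ on $V$. This set is compact. If $v\in G\setminus M$, then $(\bar u,v)\notin K\cup D_1$, so (iv) gives $y\in Q_0$ with $h(y)>h(v)$. Therefore
$$h^*:=\sup_Vh=\sup_Mh>c.$$
By Step 1, the sets $S_r\cap M$ with $c<r<h^*$ are compact. They are nonempty and nested, so they have a common point $v^*$, and $h(v^*)=h^*$.

Now $v^*\in G$, so $(\bar u,v^*)\in D_2$ by (1). Thus $h(y)>h(v^*)$ for some $y\in V$, which is impossible. ∎

*Proof of Theorem 3.2.* Fix $\ell\in\mathcal E$ and put $g=\ell\circ f$. Consider the pairs $\alpha=(P,Q)$ of polytopes with $P_0\subset P\subset U$ and $Q_0\subset Q\subset V$, directed by inclusion. By Lemmas 2.1 and 2.2 and Theorem 3.1, there is $(u_\alpha,v_\alpha)\in P\times Q$ such that

$$g(u_\alpha,y)\le c_\alpha:=g(u_\alpha,v_\alpha)\le g(x,v_\alpha)\quad\text{for all }(x,y)\in P\times Q.\tag{2}$$

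Since $\ell$ is positive on $\operatorname{int}C$, condition (iv) and (2) give $(u_\alpha,v_\alpha)\in K$. Passing to a subnet, we may assume that $(u_\alpha,v_\alpha)\to(\bar u,\bar v)\in K$ and $c_\alpha\to c\in[-\infty,+\infty]$.

Assume (iii)(a), and suppose that $(VSP)$ has no solution. By (2), we have $\limsup g(u_\alpha,y)\le c$ for each $y\in V$. Lemma 3.1 then gives $g(\bar u,\cdot)\le c$. The hypotheses are invariant under replacing $f$ by $(v,u)\mapsto-f(u,v)$, so the same lemma gives $g(\cdot,\bar v)\ge c$. Hence $(\bar u,\bar v)$ is a saddle point of $g$. It therefore solves $(VSP)$, a contradiction.

Assume (iii)(b), and let $(u,v)\in U\times V$. Eventually $[\bar u,u]\subset P$ and $[\bar v,v]\subset Q$. By (2), a tail of the net satisfies the three relations in (b). Thus $f(u,\bar v)\not<f(\bar u,\bar v)$ and $f(\bar u,\bar v)\not<f(\bar u,v)$, so $(\bar u,\bar v)$ is a solution. ∎

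Combining Theorem 3.2 with Proposition 2.1, we obtain a result under the closedness condition of [1] itself.

**Corollary 3.1.** *Assume (i), (ii) and (iv) of Theorem 3.2. Suppose that all the functions $f(\cdot,v)$ and $-f(u,\cdot)$ are semistrict. If they satisfy (P), and in particular if condition (iii) of [1, Theorem 3.2] holds, then $(VSP)$ has a solution.*

**Remark 3.1.** We compare Theorem 3.2 with earlier work.

1. Conditions (i) and (ii) are weaker than those of [1, Theorem 3.2]. Separate $C$-semicontinuity implies both (iii)(a) and (iii)(b). In that case, on compact sets, the theorem is a direct combination of [2] and [12]. Case (b) adds the limit argument of [7]. The main new ingredient is Lemma 3.1.

2. The proof in [1] uses points $(u,v)$ with $f(x,y)\not<f(u,y)$ and $f(x,v)\not<f(x,y)$ for all $(x,y)$ in a product of polytopes. For $f(u,v)=uv$ on $[-1,1]^2$ there is no such point. Condition (iii)(b) instead uses relations that finite-dimensional solutions can be chosen to satisfy. Moreover, condition (iii) of [1] fails for the continuous quasiconvex-quasiconcave function $-\max\{u,v\}$ on $[0,1]^2$: take the constant net $(0,0)$ and $(u,v)=(1,1)$.

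3. The coercivity condition of [1] is printed with mismatched variables. We read it as saying that, at each point outside a compact set $N\times M$, both players can strictly improve within fixed compact convex sets $\widetilde N$ and $\widetilde M$. Under (i), (ii) and (P), this forces $U$ and $V$ to be compact. Indeed, suppose that $u\in U\setminus N$. Each $v\in\widetilde M$ is improved by some $y\in\widetilde M$. By (P), every point of some neighborhood of $v$ is improved by a point of $[v,y]$. Finitely many such neighborhoods cover $\widetilde M$, and a maximizer of $\ell\circ f(u,\cdot)$ on the union of the corresponding segments gives a contradiction. So $U=N$, and likewise $V=M$. Our condition (iv) is therefore weaker.

In the next two examples, $\Delta=\{u\in[0,1]^{\mathbb N}:\sum_{i\ge1}u_i\le1\}$. This set is convex and compact in the product topology.

**Example 3.1.** *Under the hypotheses of Theorem 3.2, it can happen that no $\ell\circ f$ with $\ell\in B$ has a saddle point.* The affine function $A(u)=1-\sum_i(1-1/i)u_i$ maps $\Delta$ into $(0,1]$ and has infimum $0$. Let $U=V=\Delta\times[0,2]$, $C=\mathbb R^2_+$ and
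$$f((u,s),(v,t))=\big(\max\{A(u),s\}-\max\{1,t\},\ \max\{1,s\}-\max\{A(v),t\}\big).$$
Here $D_1=\{s>1\}$ and $D_2=\{t>1\}$, and (i), (ii), (iii)(a) and (iv) hold. If $\ell$ gives positive weight to the first component, then $\ell\circ f$ has no minimizer in $(u,s)$. Otherwise it has no maximizer in $(v,t)$.

**Example 3.2.** *Without semistrictness, (P) is not sufficient, even for real-valued functions.* Let $U=\Delta$ and $V=[0,1]$. Put $a(0)=0$ and $a(u)=\max\{1/i:u_i>0\}$ for $u\ne0$. Let $K_n=\{u\in\Delta:u_1+\dots+u_n=1\}$ and $K_\infty=\bigcup_nK_n$. For $u\in K_\infty$, let $n(u)$ be the least $n$ with $u\in K_n$. Define

$$f(u,v)=\begin{cases}-1/n(u)&\text{if }u\in K_\infty\text{ and }a(u)<v,\\ \max\{a(u),v\}&\text{otherwise.}\end{cases}$$

Each $f(u,\cdot)$ is monotone and upper semicontinuous, so (ii) holds and $-f(u,\cdot)$ satisfies (P). A nonempty set $\{u:f(u,v)\le r\}$ equals

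- $K_n\cap\{a<v\}$ for some $n$, if $r<0$;
- $K_\infty\cap\{a<v\}$, if $0\le r<v$;
- $\{a\le r\}$, if $r\ge v$.

All these sets are faces of $\Delta$. They are therefore convex and meet each segment of $\Delta$ in a closed set, which gives (i). Sets of the first and third kinds are closed, and $f(\cdot,v)$ takes no value in $[0,v)$. So $\{u:f(u,v)\le f(x,v)\}$ is closed for every $x$, which gives (P).

Finally, $\max_vf(u,v)$ equals $a(u)>0$ on $K_\infty$ and equals $1$ elsewhere. Its infimum $0$ is not attained, so $f$ has no saddle point.

## 4. EXISTENCE OF STRONG SADDLE POINTS: A PARTITION OF UNITY APPROACH

In this section we work under the following hypothesis.

**(H)** The sets $U$ and $V$ are compact. Every $f(\cdot,v)$ is $C$-quasiconvex and $C$-lower semicontinuous on $U$. Every $f(u,\cdot)$ is $C$-quasiconcave and $C$-upper semicontinuous on $V$.

**Definition 4.1.** Let $d\in C$. A point $a\in U$ is a *$d$-ideal reply* to $v\in V$ if $f(a,v)\le f(x,v)+d$ for all $x\in U$. A point $b\in V$ is a *$d$-ideal reply* to $u\in U$ if $f(u,y)\le f(u,b)+d$ for all $y\in V$. When $d=0$ we speak of *ideal replies*.

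It is known that proper quasiconvexity guarantees ideal replies (compare [3, 8]). We recall the short argument.

**Proposition 4.1.** *Assume (H). If $f(\cdot,v)$ is $C$-properly quasiconvex, then $v$ has an ideal reply.*

*Proof.* The sets $L(x)=\{u:f(u,v)\le f(x,v)\}$ are nonempty and closed. Any two of them, $L(x)$ and $L(x')$, cover the connected set $[x,x']$, and both meet it. So they share a point $w$, and $L(w)\subset L(x)\cap L(x')$. The family thus has the finite intersection property, and compactness gives a common point. ∎

Under (H), the ideal reply map need not have a closed graph. For instance, on $[0,1]\times[-1,1]$ let $f(u,v)=1-u$ for $v\le0$ and $f(u,v)=u-1$ for $v>0$. The usual Kakutani argument is therefore unavailable. Nevertheless, the existence of ideal replies is enough.

**Theorem 4.1.** *Assume (H), and suppose that each $v\in V$ has an ideal reply $a(v)$. Put $m(v)=f(a(v),v)$. Then there is a point $v_0$ that is maximal for $m$, in the sense that $m(v)\ge m(v_0)$ implies $m(v)\le m(v_0)$. For every such $v_0$ there is $u_0\in U$ such that $(u_0,v_0)$ solves $(VSP)_1$.*

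**Theorem 4.2.** *Assume (H), and let $d_1,d_2\in C$. Suppose that each $v\in V$ has a $d_1$-ideal reply and each $u\in U$ has a $d_2$-ideal reply. Then there is $(\bar u,\bar v)\in U\times V$ such that*
$$f(\bar u,y)\le f(x,\bar v)+d_1+d_2\quad\text{for all }(x,y)\in U\times V.$$
*In particular, if both players always have ideal replies, then $(VSP)_2$ has a solution.*

Both proofs rest on the next lemma. Its construction follows the partition of unity method of Browder [13] and Cellina [14], but it approximates the payoff of the reply map instead of its graph.

**Lemma 4.1.** *Assume (H), and suppose that each $w\in V$ has a $d$-ideal reply $a(w)$. Then there is a net of continuous maps $\sigma_i:V\to U$, each with range in a polytope of $U$, with the following property. For all $\bar v\in V$, $x\in U$ and $\varepsilon>0$, there are a neighborhood $N$ of $\bar v$ in $V$ and an index $i_0$ such that*
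$$f(\sigma_i(v),v)\le f(x,\bar v)+d+\varepsilon e\quad\text{for all }v\in N\text{ and }i\ge i_0.$$

*Proof.* The indices are the pairs $i=(W,\eta)$, where $W$ is a symmetric open neighborhood of $0$ in $Y$ and $\eta>0$. They are directed by decreasing $W$ and $\eta$.

Given $i$, each $w\in V$ has an open neighborhood $O_w\subset V\cap(w+W)$ on which
$$f(a(w),\cdot)\le f(a(w),w)+\eta e.$$
Choose a finite subcover $(O_{w_k})$ of $V$ and a subordinate continuous partition of unity $(\lambda_k)$. Put $\sigma_i(v)=\sum_k\lambda_k(v)a(w_k)$.

Given $\bar v$, $x$ and $\varepsilon$, choose $W_0$ such that $f(x,\cdot)\le f(x,\bar v)+\frac\varepsilon2e$ on $V\cap(\bar v+W_0+W_0)$. Put $N=V\cap(\bar v+W_0)$ and $i_0=(W_0,\varepsilon/2)$. Let $v\in N$ and $i\ge i_0$. If $\lambda_k(v)>0$, then $w_k\in\bar v+W_0+W_0$, and therefore
$$f(a(w_k),v)\le f(a(w_k),w_k)+\tfrac\varepsilon2e\le f(x,w_k)+d+\tfrac\varepsilon2e\le f(x,\bar v)+d+\varepsilon e.$$
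The last vector does not depend on $k$. By $C$-quasiconvexity it also bounds $f(\sigma_i(v),v)$. ∎

*Proof of Theorem 4.1.* We have $m\le f(a(v),\cdot)$ on $V$, with equality at $v$. So $m$ is $C$-upper semicontinuous, and the sets $\{w:m(w)\ge m(v)\}$ are nonempty and compact. Every chain for the preorder induced by $m$ therefore has an upper bound, and Zorn's lemma gives a maximal point.

Let $v_0$ be any maximal point, and put $z=m(v_0)$. Then $f(\cdot,v_0)\ge z$, and $R=\{u:f(u,v_0)\le z\}$ is the set of ideal replies to $v_0$. Suppose that no $(u,v_0)$ with $u\in R$ solves $(VSP)_1$.

*Step 1: a continuous response for the second player.* To each $u\in U$ we attach a point $y_u\in V$, a number $\delta_u>0$ and an open neighborhood $O_u$ of $u$.

- If $u\in R$, there is $y_u$ with $f(u,y_u)>f(u,v_0)\ge z$. By lower semicontinuity we can choose $\delta_u$ and $O_u$ so that $f(\cdot,y_u)\ge z+\delta_ue$ on $O_u$.
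- If $u\notin R$, put $y_u=v_0$. Lemma 2.1(a) gives $\ell_u\in\mathcal E$ with $\ell_u(f(u,v_0))>\ell_u(z)$. Choose $\delta_u$ and $O_u$ so that $\ell_u(f(\cdot,v_0))\ge\ell_u(z)+\delta_u$ on $O_u$.

Take a finite set $F\subset U$ such that $(O_u)_{u\in F}$ covers $U$, and a subordinate continuous partition of unity $(\mu_u)_{u\in F}$. Put
$$\tau(w)=\sum_{u\in F}\mu_u(w)y_u,\qquad\delta=\min_{u\in F}\delta_u.$$
We claim that

$$f(w,\tau(w))\ge z\quad\text{and}\quad f(w,\tau(w))\not\le z+\tfrac\delta2e\quad\text{for all }w\in U.\tag{3}$$

Fix $w$, and let $F_w=\{u\in F:\mu_u(w)>0\}$. Every $u\in F_w$ satisfies $f(w,y_u)\ge z$, so the first assertion follows from $C$-quasiconcavity.

For the second, let $\ell=\ell_{u'}$ for some $u'\in F_w\setminus R$ if this set is nonempty. Otherwise let $\ell\in\mathcal E$ be arbitrary. All points $u\in F_w\setminus R$ have the same $y_u$, namely $v_0$. Hence $\ell(f(w,y_u))\ge\ell(z)+\delta$ for every $u\in F_w$. By Lemma 2.1(b), $\ell(f(w,\tau(w)))\ge\ell(z)+\delta$. This proves (3).

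*Step 2: fixed points.* Let $(\sigma_i)$ be given by Lemma 4.1 with $d=0$. The map $\sigma_i\circ\tau$ sends a polytope containing the range of $\sigma_i$ continuously into itself. By Brouwer's theorem, there are $u_i$ and $v_i$ with $v_i=\tau(u_i)$ and $u_i=\sigma_i(v_i)$.

Let $\bar v$ be a cluster point of $(v_i)$, and apply Lemma 4.1 with $x=a(\bar v)$. Together with (3), it gives for each $\varepsilon>0$ an index $i$ such that

$$z\le f(u_i,v_i)\le m(\bar v)+\varepsilon e.\tag{4}$$

Hence $m(\bar v)\ge z$, and maximality gives $m(\bar v)\le z$. Now (4) with $\varepsilon=\delta/2$ yields $f(u_i,\tau(u_i))\le z+\frac\delta2e$, contrary to (3). ∎

*Proof of Theorem 4.2.* Apply Lemma 4.1 to $f$ with $d=d_1$, and to $(v,u)\mapsto-f(u,v)$ with $d=d_2$. This gives nets of maps $\sigma_i:V\to U$ and $\tau_j:U\to V$. By Brouwer's theorem, there are points with $u_{ij}=\sigma_i(v_{ij})$ and $v_{ij}=\tau_j(u_{ij})$. Let $(\bar u,\bar v)$ be a cluster point of the net $(u_{ij},v_{ij})$, with the product order on the indices.

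Fix $x\in U$, $y\in V$ and $\varepsilon>0$. For a sufficiently large index $(i,j)$ with $(u_{ij},v_{ij})$ sufficiently close to $(\bar u,\bar v)$, the two applications of the lemma give
$$f(\bar u,y)-d_2-\varepsilon e\le f(u_{ij},v_{ij})\le f(x,\bar v)+d_1+\varepsilon e.$$
Since $\varepsilon$ is arbitrary and $C$ is closed, the stated inequality follows. If $d_1=d_2=0$, the choices $x=\bar u$ and $y=\bar v$ give the two inequalities of $(VSP)_2$. ∎

Proposition 4.1 and its counterpart for the second player now give the following.

**Corollary 4.1.** *Assume (H). If every $f(\cdot,v)$ is $C$-properly quasiconvex, then $(VSP)_1$ has a solution. If moreover every $f(u,\cdot)$ is $C$-properly quasiconcave, then $(VSP)_2$ has a solution.*

**Remark 4.1.**

1. By Remark 3.1(3), the hypotheses of [1, Theorem 4.3] imply those of the second part of Corollary 4.1. The first part has a weaker convexity hypothesis than that theorem and a stronger conclusion.

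2. Semicontinuity only on $D_1$ and $D_2$ is not enough for Corollary 4.1. The function of Example 3.1 is properly quasiconvex-quasiconcave, yet it has no ideal replies.

3. The existence of ideal replies is strictly weaker than proper quasiconvexity. Let $U=V$ be the closed unit disc and $C=\mathbb R^2_+$, and let $Q_1,Q_2$ be symmetric positive definite matrices that are not proportional. Put $f_k(u,v)=\langle Q_ku,u\rangle+2\langle Q_ku,v\rangle-\langle Q_kv,v\rangle$. Then $-v$ is an ideal reply to $v$, and $u$ is an ideal reply to $u$. However, $f_1(\cdot,0)$ and $f_2(\cdot,0)$ have different unique minimizers on some segment. By Proposition 4.1 applied to that segment, $f(\cdot,0)$ is not properly quasiconvex.

4. The term $d_1+d_2$ in Theorem 4.2 cannot be replaced by a smaller multiple of itself. Take $f(u,v)=(u-v,v-u)$ on $[-1,1]^2$, with $C=\mathbb R^2_+$ and $e=(1,1)$. Then $0$ is always an $e$-ideal reply, and no pair satisfies the conclusion with $te$ in place of $d_1+d_2$ when $t<2$.

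**Example 4.1.** *In Theorem 4.1, the weak optimality of the second player cannot be raised to Pareto optimality, even for continuous $f$.* Let $U=V=[-1,1]$, $C=\mathbb R^2_+$ and
$$f(u,v)=\big(|u-v|-v,\ (u-v)^2-v^2\big).$$
This function is properly quasiconvex in $u$, and each component is monotone in $v$. So (H) holds. Every solution of $(VSP)$ has $u_0=v_0$, since both components have the unique minimizer $u=v$. Take $y=1$ if $u_0<0$, and $y=-1$ if $u_0\ge0$. In both cases $f(u_0,y)-f(u_0,u_0)\in C\setminus\{0\}$. In particular, $(VSP)_2$ has no solution.

## 5. CONCLUSION

Convex level sets are all the convexity needed for the three problems considered here. For $(VSP)$, it suffices to add coercivity, semicontinuity on segments, and semicontinuity where a player can strictly improve. On compact sets and under separate semicontinuity, ideal replies for the first player give a solution of $(VSP)_1$, and ideal replies for both players give a solution of $(VSP)_2$.

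Example 3.2 shows that the one-variable condition (P) does not suffice without semistrictness. We leave open whether the full condition (iii) of [1, Theorem 3.2] suffices in that case.

## REFERENCES

1. O. Chadli and H. Mahdioui, Existence results for vector saddle points problems, *Taiwanese J. Math.*, **16(2)** (2012), 429-444.

2. M. Sion, On general minimax theorems, *Pacific J. Math.*, **8** (1958), 171-176.

3. F. Ferro, A minimax theorem for vector-valued functions, *J. Optim. Theory Appl.*, **60** (1989), 19-31.

4. T. Tanaka, Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions, *J. Optim. Theory Appl.*, **81** (1994), 355-377.

5. T. Tanaka, Generalized semicontinuity and existence theorems for cone saddle points, *Appl. Math. Optim.*, **36** (1997), 313-322.

6. K. Kimura and T. Tanaka, Existence theorem of cone saddle-points applying a nonlinear scalarization, *Taiwanese J. Math.*, **10(2)** (2006), 563-571.

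7. H. Brézis, L. Nirenberg and G. Stampacchia, A remark on Ky Fan's minimax principle, *Boll. Un. Mat. Ital.* (4), **6** (1972), 293-300.

8. X. H. Gong, Symmetric strong vector quasi-equilibrium problems, *Math. Methods Oper. Res.*, **65** (2007), 305-314.

9. X. H. Gong, The strong minimax theorem and strong saddle points of vector-valued functions, *Nonlinear Anal.*, **68** (2008), 2228-2241.

10. M. Voorneveld, S. Grahn and M. Dufwenberg, Ideal equilibria in noncooperative multicriteria games, *Math. Methods Oper. Res.*, **52** (2000), 65-77.

11. D. T. Luc, *Theory of Vector Optimization*, Lecture Notes in Economics and Mathematical Systems, 319, Springer-Verlag, Berlin, 1989.

12. J. Benoist, J. M. Borwein and N. Popovici, A characterization of quasiconvex vector-valued functions, *Proc. Amer. Math. Soc.*, **131** (2003), 1109-1113.

13. F. E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.*, **177** (1968), 283-301.

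14. A. Cellina, Approximation of set valued functions and fixed point theorems, *Ann. Mat. Pura Appl.*, **82** (1969), 17-24.
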